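# Local PCA on Curved Manifolds: Eigenvalue Bounds Uniform in the Dimension, up to a Sharp Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local PCA estimates the dimension $d$ of a manifold by comparing the covariance eigenvalues of a neighborhood with those of a flat ball. Gilbert and O'Neill described the effect of curvature on these eigenvalues for quadratic embeddings, in the limit of small curvature and with the dimensions fixed. We prove non-asymptotic bounds for every smooth manifold of reach $\tau$ and every radius $r<\tau/\sqrt2$. Each of the top $d$ eigenvalues lies between $(1-2r^2/\tau^2)^3$ and $(1-2r^2/\tau^2)^{-1}$ times its flat value, in every dimension and codimension. The upper bound holds for balls with arbitrary centers, and for such balls both the bound and the radius $\tau/\sqrt2$ are sharp as $d\to\infty$. We also obtain the expansion for quadratic embeddings with absolute constants in the remainder, and show that $O(d)$ neighbors within a fixed fraction of the reach determine $d$.

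## 1. Introduction

High-dimensional data are often modeled as samples from a manifold, whose intrinsic dimension $d$ must be estimated before the data can be compressed. Local principal component analysis (PCA) does this by looking for $d$ large eigenvalues in the covariance matrix of a neighborhood of radius $r$. The fraction of the data in such a neighborhood scales like $r^d$, so it matters how large $r$ can be before curvature distorts the eigenvalues.

Gilbert and O'Neill [9] studied this distortion in order to calibrate their estimator CA-PCA. Their main result, Proposition 3.1, concerns the graph of a small quadratic map in $\mathbb R^D$. It expands the traces of the tangential and normal blocks of the covariance matrix and bounds the tangential eigenvalues. Its error terms are of fourth order in the curvature, with constants that may depend on $d$ and $D$. The exact second-order coefficients for a fixed manifold as $r\to0$ were found by Álvarez-Vizoso, Kirby and Peterson [1]; see also [16].

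Non-asymptotic results are usually stated in terms of the reach $\tau$. Lim, Oberhauser and Nanda [11] give explicit bounds that allow for noise. Their comparison with a flat ball requires $r\le\tau/(2\sqrt2\,d)$, and their guarantee for dimension estimation requires a smaller radius still. Multiscale analyses [12, 13] take the lower bound of order $r^2/d$ on the $d$-th eigenvalue as a hypothesis, which [13] verifies for manifolds with constants depending on $d$. Recent work includes regression-based estimators [3] and consistency theorems in fixed dimension [6].

The difficulty is that the volume element, written in tangent coordinates, can vary over the neighborhood by a factor exponential in $dr^2/\tau^2$. *Our main observation is that the neighborhood need not be compared with a flat ball. It is the projection of a closed $(d+1)$-dimensional manifold, and that manifold has positive sectional curvature whenever $r<\tau/\sqrt2$.* This yields eigenvalue bounds with no remainder term, no quadratic model, and no loss in $d$ or $D$.

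Several ingredients are borrowed. In the flat case our lift is Archimedes' projection of a sphere onto a ball. Positive curvature is deduced from bounded normal curvature through the Gauss equation in [5, 14], and Kolesnikov and Milman [10] use that equation to obtain spectral gaps on convex boundaries. Our upper bound adapts the Bochner–Lichnerowicz argument, and our lower bound is of Cramér–Rao type. The extremal example uses the classical fact that pure second derivatives do not control mixed ones in the supremum norm [7]. To our knowledge, the bounds below and the threshold $\tau/\sqrt2$ are new.

Section 2 fixes the setting. Section 3 states the results, applies them to dimension estimation, and proves the main bounds. Section 4 constructs the extremal examples, and Section 5 lists what remains open. The calculations for quadratic embeddings are in Appendix A.

## 2. Background and Problem Setup

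Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth $d$-dimensional submanifold without boundary that is closed as a subset. Its reach is at least $\tau\in(0,\infty)$, meaning that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. We write $h$ for the second fundamental form and $H$ for its trace. The letters $c,C$, and all constants implied by $O(\cdot)$, are absolute unless stated otherwise. Matrix errors are measured in the operator norm $\|\cdot\|$.

**Lemma 2.1** (Theorem 4.18 in [8] for (i); [4] for (ii) and (iii)).

(i) *The reach of $\mathcal M$ is at least $\tau$ if and only if $\operatorname{dist}(y-x,T_x\mathcal M)\le|y-x|^2/(2\tau)$ for all $x,y\in\mathcal M$.*

(ii) *If $x,y\in\mathcal M$ and $|x-y|<2\tau$, their geodesic distance is at most $2\tau\arcsin(|x-y|/2\tau)$. The largest principal angle $\theta$ between $T_x\mathcal M$ and $T_y\mathcal M$ satisfies $\sin(\theta/2)\le|x-y|/(2\tau)$.*

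(iii) *The intersection of $\mathcal M$ with a closed ball of radius less than $\tau$ is geodesically convex, and hence connected.*

Applying (i) along geodesics gives $|h(v,v)|\le|v|^2/\tau$. Testing against unit normals then gives $|h(v,v')|\le|v||v'|/\tau$.

Take a closed ball with center $p$ and radius $r$ whose interior meets $\mathcal M$. Let $\Omega$ be its intersection with $\mathcal M$, and let $\mu$ be the normalized volume measure on $\Omega$. Define

$$\Sigma=r^{-2}\operatorname{Cov}(\mu),\qquad \rho=r/\tau,\qquad \beta=1-2\rho^2,$$

and denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_D$. When $p\in\mathcal M$, let $\Sigma_1$ and $\Sigma_2$ be the diagonal blocks of $\Sigma$ on $T_p\mathcal M$ and on its orthogonal complement.

For a flat ball, the eigenvalues form the vector $\vec\lambda(d,D)$ with $d$ entries equal to $1/(d+2)$ followed by zeros. Given the eigenvalues $\hat\lambda$ of $r^{-2}$ times a sample covariance matrix, the PCA test considered in [9], following [11], returns

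$$\hat d=\operatorname*{argmin}_{1\le m\le D}\|\hat\lambda-\vec\lambda(m,D)\|_2.\tag{2.1}$$

## 3. Main Results and Application to Dimension Estimation

### 3.1. Behavior of Eigenvalues in All Dimensions

**Theorem 3.1.** *Let $\rho<1/\sqrt2$. For every center $p$,*

$$\lambda_1\le\frac{1}{(d+2)(1-2\rho^2)}.\tag{3.1}$$

*If $p\in\mathcal M$, then also*

$$\lambda_d\ge\lambda_{\min}(\Sigma_1)\ge\frac{(1-2\rho^2)^3}{d+2},\tag{3.2}$$

$$\lambda_{d+1}\le\|\Sigma_2\|\le\frac{\rho^2}{(d+1)(1-2\rho^2)}.\tag{3.3}$$

For instance, if $p\in\mathcal M$ and $r\le\tau/3$, then $\lambda_{d+1}\le\lambda_d/2$, whatever $d$ and $D$ are.

To state sharpness, let $\Gamma_d(\rho)$ be the supremum of $\lambda_1$ over all $D$, $\mathcal M$ and $p$, with $d$ and $\rho$ fixed. Let $\Gamma_d^\circ(\rho)$ be the same supremum restricted to $p\in\mathcal M$.

**Theorem 3.2.** *For every $0<\rho<1/\sqrt2$,*

$$\lim_{d\to\infty}(d+2)\,\Gamma_d(\rho)=\frac1{1-2\rho^2}.$$

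*If $1/\sqrt2<\rho<1$, then $\liminf_{d\to\infty}\Gamma_d(\rho)>0$. If $\sqrt3-1<\rho<1$, then $\liminf_{d\to\infty}\Gamma^\circ_d(\rho)>0$.*

We always have $\lambda_d\le1/d$. Thus beyond these radii the top $d$ eigenvalues can differ from one another by a factor of order $d$.

Next consider the setting of [9]. There $\mathcal M$ is the graph of $Q(x)=(x^TM_jx)_{j=1}^{D-d}$ for symmetric $d\times d$ matrices $M_j$, with $p=0$ and $r=1$. Put

$$\Lambda=\max_{|x|=1}|Q(x)|,\qquad \alpha=\frac1{(d+2)(d+4)},$$

$$A=\sum_j\operatorname{Tr}(M_j^2),\qquad B=\sum_j(\operatorname{Tr}M_j)^2,\qquad W=\sum_j(\operatorname{Tr}M_j)M_j.$$

Our $\Lambda$ is a basis-free version of the parameter $\max_j\|M_j\|$ of [9]. The two agree up to a factor $\sqrt{D-d}$.

**Theorem 3.3.** *If $\Lambda\le1/4$, then $\Sigma$ is block diagonal and*

$$\Sigma_1=\frac{1-\alpha(2A-B)}{d+2}\,I-2\alpha W+O(\Lambda^4/d),\tag{3.4}$$

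$$\Sigma_2=2\alpha\left[\operatorname{Tr}(M_iM_j)-\frac{\operatorname{Tr}M_i\operatorname{Tr}M_j}{d+2}\right]_{i,j}+O(\Lambda^4/d),\tag{3.5}$$

$$\operatorname{Tr}\Sigma_2=2\alpha\left(A-\frac B{d+2}\right)+O(\Lambda^4).\tag{3.6}$$

*The implied constants depend on neither $d$ nor $D$.*

The coefficients here can be read from the expansions in [1]. Our contribution is the uniform remainder, valid on a range of $\Lambda$ that does not shrink with the dimension.

The trace of (3.4) is the formula for $\operatorname{Tr}\Sigma_1$ in [9]. Since $\|W\|\le\sqrt{AB}\le A+B/4$, equation (3.4) also implies both eigenvalue bounds given there.

Equation (3.6) corrects the value $2A/(d+2)^2$ stated in [9]. That calculation treats $Q_j^2$ as homogeneous of degree two rather than four. For the parabola $Q(x)=\Lambda x^2$, the leading term is $(\frac15-\frac19)\Lambda^2=\frac4{45}\Lambda^2$, in agreement with (3.6).

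### 3.2. Application to the PCA Test

**Corollary 3.4.** *There are absolute constants $c,C>0$ with the following property. Let $p\in\mathcal M$, $r\le c\tau$ and $k\ge Cd$. Let $x_1,\dots,x_k$ be independent samples from a probability measure $\varphi\,d\mu$ with $|\varphi-1|\le c$. Then the test (2.1) returns $d$ with probability at least $1-Ce^{-ck}$.*

The $k$ nearest neighbors of $p$ in an i.i.d. data set, taken in random order, are independent samples from the ball once we condition on the distance $r$ to the next neighbor. At least $d+1$ points are needed merely to span $d$ directions.

*Remark 3.5.* The CA-PCA criterion does not share this range of radii. Its value at a candidate dimension $m$ is at least the penalty $2\sum_{j>m}\lambda_j$, and its value at $m=D$ is $\|\lambda-\vec\lambda(D,D)\|_2$.

Take $Q(x)=\Lambda xx^T$, with values in the symmetric matrices under the Frobenius norm. Then $A=\Lambda^2d(d+1)/2$ and $B=\Lambda^2d$, and the graph has reach at least $1/(2\Lambda)$ by Section A.1. For $\Lambda\le c$, Theorems 3.1 and 3.3 show that the criterion is at least $2\operatorname{Tr}\Sigma_2\ge c\Lambda^2$ at $m=d$. At $m=D$ it is at most $\sqrt{\lambda_1}+D^{-1/2}=O(d^{-1/2})$. So even with exact eigenvalues, CA-PCA does not select $d$ on this example when $Cd^{-1/4}\le\Lambda\le c$.

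### 3.3. Proof of Theorem 3.1

Translate and rescale so that $p=0$ and $r=1$. Then $|h(v,v')|\le\rho|v||v'|$. Define

$$\mathcal N=\{z=(x,x')\in\mathcal M\times\mathbb R^2:|z|=1\}.$$

Superscripts $\top$ and $\perp$ denote components tangent and normal to $\mathcal M\times\mathbb R^2$. We extend $h$ by zero on the factor $\mathbb R^2$. On $\mathcal N$, put

$$n=z^\perp=x^\perp,\qquad \nu=|n|,\qquad V=|z^\top|=\sqrt{1-\nu^2},\qquad U=\log V.$$

**Lemma 3.6.** *We have $V>0$, and $\mathcal N$ is a compact connected smooth manifold of dimension $d+1$. The probability measure $\tilde\mu$ proportional to $e^{-U}d\mathrm{vol}_{\mathcal N}$ projects to $\mu$ under $z\mapsto x$. Moreover, $|\nabla U|\le\rho\nu/V$.*

*Proof.* If $V=0$ at $z$, then $x$ is a unit normal to $\mathcal M$ at $x$. Lemma 2.1(i) then gives $|y|^2\ge1+(1-\rho)|y-x|^2\ge1$ for all $y\in\mathcal M$, although the open ball meets $\mathcal M$. So $V>0$, and the intersection defining $\mathcal N$ is transversal. The compact manifold $\mathcal N$ maps onto the connected set $\Omega$ with connected fibers, so it is connected.

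Outside a null set, $\mathcal N$ is parametrized by $(x,\phi)\mapsto(x,\varrho(x)e^{i\phi})$, where $\varrho=\sqrt{1-|x|^2}$. Its volume element relative to $d\mathrm{vol}_{\mathcal M}\,d\phi$ is

$$\varrho\sqrt{1+|\nabla\varrho|^2}=\sqrt{\varrho^2+|x^\top|^2}=V.$$

This proves the claim about $\tilde\mu$.

Finally, let $v$ be tangent to $\mathcal N$, so that $\langle v,z^\top\rangle=0$. The derivative of $V^2=|z^\top|^2$ along $v$ is $2\langle n,h(v,z^\top)\rangle$, which is at most $2\rho\nu V|v|$ in absolute value. ∎

**Lemma 3.7.** *Every sectional curvature $K$ of $\mathcal N$ satisfies*

$$K\ge\beta\left(1+\frac{\nu^2}{2V^2}\right)\ge\beta\left(1+\frac{|\nabla U|^2}{2\rho^2}\right).$$

*Proof.* The second fundamental form of $\mathcal N$ in $\mathbb R^{D+2}$ differs from $h$ by a multiple of $z^\top$. Its inner product with $z$ is $-\langle v,v'\rangle$, because $\mathcal N$ lies in the unit sphere. Hence it equals

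$$h_{\mathcal N}(v,v')=h(v,v')-\frac{\langle v,v'\rangle+\langle n,h(v,v')\rangle}{V^2}\,z^\top.\tag{3.7}$$

For orthonormal $v,v'$, write $h(v,v)=m+a$, $h(v',v')=m-a$ and $h(v,v')=b$. The Gauss equation gives

$$K=|m|^2-|a|^2-|b|^2+\frac{(1+\langle n,m\rangle)^2-\langle n,a\rangle^2-\langle n,b\rangle^2}{V^2}.$$

The vectors $m\pm(a\cos\phi+b\sin\phi)$ are values of $h$ on unit vectors, so they have norm at most $\rho$. By the parallelogram law,

$$|a\cos\phi+b\sin\phi|^2\le\rho^2-|m|^2\qquad\text{for all }\phi.$$

Therefore $|a|^2+|b|^2\le2(\rho^2-|m|^2)$ and $\langle n,a\rangle^2+\langle n,b\rangle^2\le\nu^2(\rho^2-|m|^2)$. Also $1+\langle n,m\rangle\ge1-\nu|m|\ge0$. Substituting these bounds and $V^2=1-\nu^2$, we find

$$\begin{aligned}V^2(K-\beta)&\ge(3-\nu^2)|m|^2-2\nu|m|+(1-\rho^2)\nu^2\\&\ge2\left(|m|-\frac\nu2\right)^2+\frac{\beta\nu^2}2.\end{aligned}$$

This is the first inequality. The second follows from Lemma 3.6. ∎

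From now on, expectations are taken under $\tilde\mu$. Let $\mathcal Lf=\Delta f-\langle\nabla U,\nabla f\rangle$ on $\mathcal N$, so that $\mathbb E[g\,\mathcal Lf]=-\mathbb E\langle\nabla g,\nabla f\rangle$. Integrating Bochner's formula

$$\tfrac12\Delta|\nabla f|^2=|\nabla^2f|^2+\langle\nabla\Delta f,\nabla f\rangle+\operatorname{Ric}(\nabla f,\nabla f)$$

against $\tilde\mu$ gives

$$\mathbb E[\Delta f\,\mathcal Lf]=\mathbb E\big[|\nabla^2f|^2-\nabla^2f(\nabla U,\nabla f)+\operatorname{Ric}(\nabla f,\nabla f)\big].$$

Let $T$ be the traceless part of $\nabla^2f$, and let $|T|$ be its Frobenius norm. Moving the trace part to the left, we obtain

$$\frac d{d+1}\mathbb E\big[(\mathcal Lf)^2+\langle\nabla U,\nabla f\rangle\mathcal Lf\big]=\mathbb E\big[|T|^2-T(\nabla U,\nabla f)+\operatorname{Ric}(\nabla f,\nabla f)\big].\tag{3.8}$$

Only first derivatives of $U$ appear, so no bound on the derivatives of $h$ is needed. Since $T$ is traceless in dimension $d+1$, we have $\|T\|^2\le\frac d{d+1}|T|^2$.

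**Lemma 3.8.** *The first nonzero eigenvalue $\gamma$ of $-\mathcal L$ satisfies $\gamma+\rho^2/2\ge(d+1)\beta$.*

*Proof.* Let $\mathcal Lf=-\gamma f$ with $\mathbb E|\nabla f|^2=1$, so that $\mathbb E(\mathcal Lf)^2=\gamma$. Put $G^2=\mathbb E[|\nabla U|^2|\nabla f|^2]$. Completing the square gives

$$|T|^2-T(\nabla U,\nabla f)\ge-\frac d{4(d+1)}|\nabla U|^2|\nabla f|^2.$$

So (3.8) and Lemma 3.7 imply

$$(d+1)\beta\left(1+\frac{G^2}{2\rho^2}\right)\le\left(\sqrt\gamma+\frac G2\right)^2\le\left(\gamma+\frac{\rho^2}2\right)\left(1+\frac{G^2}{2\rho^2}\right),$$

where the last step is Cauchy–Schwarz. ∎

We now apply these facts to $f=\langle u,x\rangle$, where $u\in\mathbb R^D$ is a unit vector. Its variance is $u^T\Sigma u$.

**Proof of (3.1).** Since $z$ is a unit normal to $\mathcal N$, we have $|\nabla f|^2\le1-f^2$. Thus

$$\gamma\operatorname{Var}f\le\mathbb E|\nabla f|^2\le1-\operatorname{Var}f.$$

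Lemma 3.8 gives $1+\gamma\ge(d+2)\beta$, and (3.1) follows.

For the remaining bounds, assume $0\in\mathcal M$. The first inequalities in (3.2) and (3.3) follow from the min-max principle. Put $t=\rho^2<1/2$ and $V_0=\sqrt{1-t/4}$, so that $V_0^2>7/8$. Let $\theta$ be the largest angle between $T_x\mathcal M$ and $T_0\mathcal M$. Lemma 2.1 gives

$$\nu\le\rho/2,\qquad V\ge V_0,\qquad\sin\theta\le\rho V_0.\tag{3.9}$$

**Proof of (3.3).** If $u\perp T_0\mathcal M$, then $|\nabla f|^2\le tV_0^2$ by (3.9), and $f^2\le t/4$ by Lemma 2.1(i). By Lemma 3.8,

$$(d+1)\beta\operatorname{Var}f\le\left(\gamma+\frac t2\right)\operatorname{Var}f\le t-\frac{t^2}4+\frac{t^2}8\le t.$$

**Proof of (3.2).** Let $u\in T_0\mathcal M$, and put $s^2=\operatorname{Var}f$ and $\mathcal E=\mathbb E|\nabla f|^2$. Suppose, for a contradiction, that $s^2<\beta^3/(d+2)$. Since $\mathcal E=-\mathbb E[(f-\mathbb Ef)\mathcal Lf]$, Cauchy–Schwarz gives

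$$\mathcal E^2\le s^2\,\mathbb E(\mathcal Lf)^2.\tag{3.10}$$

*Step 1: a lower bound on $\mathcal E$.* Put $y=\langle u,x^\top\rangle$. Then

$$|\nabla f|^2=1-|u^\perp|^2-y^2/V^2,\qquad |u^\perp|\le\rho V_0.$$

Let $\psi=(1-|x|^2)/2$. The divergence theorem on $\Omega$, applied to $\psi x^\top$ and $\psi u^\top$, gives

$$\mathbb E[\psi(d+\langle H,n\rangle)]=\mathbb E|x^\top|^2\le1,\qquad\mathbb Ey=\mathbb E[\psi\langle H,u^\perp\rangle].$$

Since $|H|\le d\rho$, the first identity yields $d\,\mathbb E\psi\le4/3$. The second then yields $|\mathbb Ey|\le\frac43tV_0$.

Next, $|f-y|=|\langle u^\perp,n\rangle|\le tV_0/2$. Also $s\le V_0\beta/\sqrt{d+2}$, because $\beta\le V_0^2$. So the standard deviation of $y$ is at most $V_0(\beta/\sqrt{d+2}+t/2)$. Using $1-t-2t^2=\beta(1+t)$, we conclude that

$$\begin{aligned}\mathcal E&\ge1-t+\frac{t^2}4-\frac{16}9t^2-\left(\frac\beta{\sqrt{d+2}}+\frac t2\right)^2\\&\ge\beta(1+t)-\frac\beta{d+2}-\beta t=\beta\,\frac{d+1}{d+2}.\end{aligned}\tag{3.11}$$

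*Step 2: an upper bound on $\mathbb E(\mathcal Lf)^2$.* We have $\nabla^2f=\langle h_{\mathcal N},u\rangle$. By (3.7), $T$ is the traceless part of the form $\langle h,u^\perp-yn/V^2\rangle$, which has rank at most $d$. Since $|y|\le V$,

$$|T|^2\le dt^2\left(1+\frac1{2V_0}\right)^2\le2.4\,dt^2.$$

Lemma 3.6 and (3.9) give $|\nabla U|\le t/(2V_0)\le0.4\,t\sqrt{d+1}$. The Gauss equation, (3.7) and (3.9) give

$$K\le\max_{|v|=1}|h_{\mathcal N}(v,v)|^2\le t+\frac{(1+t/2)^2}{1-t/4}\le1+2.6\,t.$$

Put $w=t/\beta$, and define $X\ge0$ by $\mathbb E(\mathcal Lf)^2=(d+1)\mathcal EX^2$. Divide (3.8) by $d\mathcal E$. The three bounds above, together with $\|T\|^2\le\frac d{d+1}|T|^2$ and $\mathcal E\ge2\beta/3$, give

$$\begin{aligned}X^2-0.4\,tX&\le\frac{2.4\,t^2}{\mathcal E}+0.4\,t\sqrt{\frac{2.4\,t^2}{\mathcal E}}+1+2.6\,t\\&\le1+2.6\,t+4.4\,tw\\&\le1+2.8\,w+4w^2.\end{aligned}$$

The last step uses $t\le w$ and $t\le1/2$.

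The left side is increasing for $X\ge1$. At $X=1/\beta=1+2w$ it equals $1+3.6\,w+4w^2$, which exceeds the right side. Hence $X<1/\beta$. Now (3.10) and (3.11) give

$$s^2\ge\frac{\beta^2\mathcal E}{d+1}\ge\frac{\beta^3}{d+2},$$

a contradiction. This completes the proof of Theorem 3.1. ∎

### 3.4. Proof of Corollary 3.4

We keep the normalization $p=0$, $r=1$.

**Lemma 3.9.** *Let $0\in\mathcal M$ and $\rho\le1/2$. Let $x_1,\dots,x_k$ be independent with law $\varphi\,d\mu$, where $1/2\le\varphi\le2$. If $F(x_1,\dots,x_k)$ is $L$-Lipschitz for the Riemannian product metric on $\Omega^k$, then*

$$\mathbb P(|F-\mathbb EF|>Ls)\le2e^{-cds^2}\qquad\text{for all }s>0.$$

*Proof.* We use four standard facts from Chapter 5 of [2]. By Lemma 3.7, $\operatorname{Ric}_{\mathcal N}\ge d/2$. The Bakry–Émery criterion therefore gives a logarithmic Sobolev inequality with constant $O(1/d)$ for the normalized volume of $\mathcal N$. The density $\varphi/V$ lies between two positive absolute constants, so by the Holley–Stroock lemma the same holds for $\varphi\,d\tilde\mu$. The inequality passes to products with the same constant. Herbst's argument then gives the stated tail bound on $\mathcal N^k$. Finally, the projection $\mathcal N\to\Omega$ does not increase lengths. ∎

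*Proof of Corollary 3.4.* Fix a small absolute $\varepsilon>0$. Write $x_i=(X_i,Y_i)$ in tangential and normal coordinates at $0$. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be the corresponding blocks of the sample covariance matrix.

Since $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$, the density $\varphi$ changes every variance by a factor in $[1-c,1+c]$. For $c$ small, Theorem 3.1 thus gives $\|\operatorname{Cov}(X_1)-I/(d+2)\|\le\varepsilon/d$.

By Lemma 3.9, the vectors $\sqrt d(X_i-\mathbb EX_i)\in\mathbb R^d$ are sub-Gaussian with an absolute constant. Once $k\ge Cd$, their empirical second moment matrix is within $\varepsilon$ of its expectation, except with probability $2e^{-ck}$ [15, Theorem 4.6.1]. The distance from the sample mean of the $X_i$ to $\mathbb EX_1$ is $k^{-1/2}$-Lipschitz and has mean at most $k^{-1/2}$. So its square is at most $\varepsilon/d$, except with probability $2e^{-ck}$. Outside these events,

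$$\|\hat\Sigma_1-I/(d+2)\|=O(\varepsilon/d).$$

For a unit vector $a\in\mathbb R^k$, let $F_a=|\sum_ia_i(Y_i-\mathbb EY_i)|$. This function is $\rho$-Lipschitz by (3.9), and $\mathbb EF_a^2\le\mathbb E|Y_1|^2\le\rho^2/4$. Apply Lemma 3.9 with $s=C\sqrt{k/d}$ on a $1/2$-net of the unit sphere having at most $5^k$ points. Except with probability $2e^{-k}$, we get $\sup_aF_a=O(\rho\sqrt{k/d})$. Hence

$$\|\hat\Sigma_2\|\le\frac{\sup_aF_a^2}{k-1}=O(\rho^2/d).$$

For a positive semidefinite block matrix,

$$\hat\lambda_1\le\|\hat\Sigma_1\|+\|\hat\Sigma_2\|,\qquad\hat\lambda_d\ge\lambda_{\min}(\hat\Sigma_1),\qquad\hat\lambda_{d+1}\le\|\hat\Sigma_2\|.$$

So $e=\hat\lambda-\vec\lambda(d,D)$ satisfies $\|e\|_\infty<1/(8(d+2))$ when $\varepsilon$ and $c$ are small.

Now let $m\ne d$, and put $\delta=\vec\lambda(d,D)-\vec\lambda(m,D)$, $i=\min(m,d)$ and $j=\max(m,d)$. Direct calculation gives

$$\frac{\|\delta\|_2^2}{\|\delta\|_1}=\frac{ij+4i+4}{(2i+2)(i+2)(j+2)}\ge\frac{i}{(2i+2)(i+2)}\ge\frac1{4(d+2)}.$$

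Thus $\|e+\delta\|_2^2-\|e\|_2^2\ge\|\delta\|_2^2-2\|e\|_\infty\|\delta\|_1>0$, and the test returns $d$. ∎

## 4. Extremal Examples

### 4.1. Outline

This section proves Theorem 3.2. Equality holds in Lemma 3.7 when $n=m=0$ and $a,b$ are orthogonal vectors of length $\rho$. The inner rim of a torus of revolution supplies $a$. We supply $b$ by adding many small ripples at different scales.

### 4.2. A Rippled Torus

Let $d\ge3$ and $R(s)=2-\cos s$. Consider the torus

$$X(s,\omega)=(R(s)\omega,\sin s),\qquad s\in(-\pi,\pi],\quad\omega\in S^{d-1}.$$

It is the set of points at distance $1$ from the sphere of radius $2$ in $\mathbb R^d\times\{0\}$. Nearest points on the torus are unique away from that sphere and the axis of rotation, so its reach is $1$.

Fix a smooth odd function $\chi$ supported in $(-1,1)$, with $|\chi'|\le1$ and $\chi(y)=y$ near $0$. Let $E_j(\omega)=\omega^{\otimes4^j}$. Differentiating $\langle E_j(\omega),E_j(\omega')\rangle=\langle\omega,\omega'\rangle^{4^j}$ along great circles gives

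$$|E_j|=1,\qquad|dE_j(v)|=2^j|v|,\qquad|\nabla^2E_j(v,v)|\le\sqrt3\cdot4^j|v|^2.$$

For a large integer $m$, define a map into the orthogonal sum of these tensor spaces by

$$G(s,\omega)=m^{-1/2}\big(4^{-j}\chi(2^js)E_j(\omega)\big)_{j=m+1}^{2m}.$$

Let $\mathcal M_m$ be the image of $(X,G)$. The map $G$ vanishes for $|s|\ge2^{-m}$, and both $G$ and $dG$ are $O(2^{-m})$.

**Lemma 4.1.** *For large $m$ and every $d\ge3$, the reach of $\mathcal M_m$ is at least $\tau_m=1-Cm^{-1/2}$.*

*Proof.* Follow a unit-speed geodesic of the torus. Put $a=|\dot s|$ and $b=R|\dot\omega|$, so that $a^2+b^2=1$. The geodesic equations show that $\ddot s$ and the covariant acceleration of $\omega$ are $O(1)$. Hence the $j$-th component of $\sqrt m\,\ddot G$ is

$$2^{1-j}\chi'(2^js)\,\dot s\,dE_j(\dot\omega)+O\big(|\chi(2^js)|+|\chi''(2^js)|+2^{-j}\big).$$

The first term has norm at most $2ab$. Both $\chi(y)$ and $\chi''(y)$ are $O(|y|)$ and vanish for $|y|\ge1$. So the squares of the error terms sum over $j$ to $O(1)$, and

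$$|\ddot G|\le2ab+O(m^{-1/2}).$$

On the torus, $|\ddot X|=|a^2-b^2\cos s/R|\le1$. On the support of $G$ we have $\cos s/R=1+O(4^{-m})$. Since $(a^2-b^2)^2+4a^2b^2=1$, the lifted curve $(X,G)$ has acceleration at most $1+O(m^{-1/2})$ everywhere.

We now check the criterion in Lemma 2.1(i). Let $P,P'\in\mathcal M_m$ lie over points $x,x'$ of the torus.

If $|x-x'|\le1/m$, then Lemma 2.1(ii) joins $x$ to $x'$ by a geodesic of length at most $(1+O(m^{-2}))|x-x'|$. Taylor's theorem along its lift gives

$$\operatorname{dist}(P'-P,T_P\mathcal M_m)\le\tfrac12\big(1+O(m^{-1/2})\big)|x-x'|^2.$$

If $|x-x'|>1/m$, let $v$ be the projection of $x'-x$ onto the tangent space of the torus at $x$. The vector $(v,dG(v))$ is tangent to $\mathcal M_m$ at $P$, and it lies within $\frac12|x-x'|^2+O(2^{-m})$ of $P'-P$. So the same bound holds. Since $|x-x'|\le|P-P'|$, the lemma follows. ∎

### 4.3. Proof of Theorem 3.2

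Fix $\rho<1$ and a large $m$, and let $r=\rho\tau_m$. In this subsection, implied constants may depend on $\rho$ and $m$ but not on $d$.

Take the center $p=(\zeta e_1,0,0)$, where $\zeta=1$ or $\zeta=\sqrt{1+r^2}$. In the first case $p\in\mathcal M_m$. Since $R^2+\sin^2s=4R-3$, the point with parameters $(s,\omega)$ lies in the ball exactly when

$$\omega_1\ge\eta(s):=\frac{4R-3+\zeta^2-r^2+|G|^2}{2\zeta R}.$$

Here $|G|$ depends only on $s$, and $\eta\ge1/(2\sqrt2)$. Only parameters with $|s|<\pi/2$ occur, because otherwise $(R-\zeta)^2+\sin^2s>1$.

The metric of $\mathcal M_m$ is $J(s)^2ds^2+F(s)^2g_{S^{d-1}}$, where

$$J^2=1+|\partial_sG|^2,\qquad F^2=R^2+\frac1m\sum_j4^{-j}\chi(2^js)^2.$$

The functions $J$, $F$ and $\eta$ are even and independent of $d$.

The cap $\{\omega_1\ge\eta\}$ has volume proportional to $\int_\eta^1(1-y^2)^{(d-3)/2}dy$. Substituting $u=((1-y^2)/(1-\eta^2))^{(d-1)/2}$, we find that the density of $s$ under $\mu$ is proportional to

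$$J(s)\,\vartheta_d(\eta(s))\,\Phi(s)^{(d-1)/2}\quad\text{on }\{\eta<1\},\qquad\Phi=F^2(1-\eta^2)_+,\tag{4.1}$$

where

$$\vartheta_d(\eta)=\int_0^1\big(1-(1-\eta^2)u^{2/(d-1)}\big)^{-1/2}du.$$

This factor lies in $[1,1/\eta]$. It converges to $1/\eta$ locally uniformly as $d\to\infty$.

Near $s=0$ we have $F^2=1+2s^2+O(s^4)$ and $|G|^2=\varepsilon_ms^2$, with $0<\varepsilon_m\le4^{-m}$. Put $\eta_0=(1+\zeta^2-r^2)/(2\zeta)\in(0,1)$. Then

$$\eta(s)=\eta_0+\frac{s^2}2\left(\frac{2+\varepsilon_m}\zeta-\eta_0\right)+O(s^4),$$

and therefore

$$\log\frac{\Phi(s)}{\Phi(0)}=-\kappa s^2+O(s^4),\qquad\kappa=\frac{\eta_0}{1-\eta_0^2}\left(\frac{2+\varepsilon_m}\zeta-\eta_0\right)-2.\tag{4.2}$$

The function $\sin s$ is an ambient coordinate with mean zero. Hence $r^2\lambda_1\ge\mathbb E\sin^2s$.

*The case $\kappa>0$.* Fix $L>0$. By (4.1) and (4.2), the law of $\sqrt d\,s$ conditioned on $[-L,L]$ converges to the law $N(0,1/\kappa)$ conditioned on $[-L,L]$. This conditioning can only decrease $\mathbb E\sin^2s$, since $\sin^2s$ increases with $|s|$ on $|s|<\pi/2$. Letting $d\to\infty$ and then $L\to\infty$ gives

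$$\liminf_{d\to\infty}d\lambda_1\ge\frac1{r^2\kappa}.$$

*The case $\kappa<0$.* Now $\max\Phi>\Phi(0)$, so $\max_{|s|\le\delta}\Phi<\max\Phi$ for some $\delta>0$. By (4.1), $\mu(|s|\le\delta)\to0$. Hence $\liminf_{d\to\infty}\lambda_1\ge\sin^2\delta>0$.

It remains to evaluate $\kappa$. For $\zeta=\sqrt{1+r^2}$ we have $\eta_0=1/\zeta$, and

$$r^2\kappa=1+\varepsilon_m-2r^2\longrightarrow1-2\rho^2\qquad(m\to\infty).$$

If $\rho<1/\sqrt2$, the first case gives $\liminf_d(d+2)\Gamma_d(\rho)\ge1/(1-2\rho^2)$, and (3.1) gives the matching upper bound. If $\rho>1/\sqrt2$, the second case applies for large $m$.

For $\zeta=1$ we have $\eta_0=1-r^2/2$, and $\kappa$ has the sign of $\eta_0^2+(2+\varepsilon_m)\eta_0-2$. This is negative for large $m$ when $1-\rho^2/2<\sqrt3-1$, that is, when $\rho>\sqrt3-1$. ∎

## 5. Conclusion

The flat calibration of local PCA is accurate to a relative error $O(r^2/\tau^2)$ in every dimension and codimension. For balls with arbitrary centers, we have determined the worst-case top eigenvalue in the limit of high dimension, and the exact radius at which it ceases to be of order $1/d$.

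For balls centered on the manifold, our results place that radius between $\tau/\sqrt2\approx0.707\,\tau$ and $(\sqrt3-1)\tau\approx0.732\,\tau$, but do not determine it. We also do not claim that the exponent $3$ in (3.2) is optimal. Finally, our data lie exactly on the manifold. It would be useful to combine these bounds with a noise model such as that of [11].

## Appendix A. Integral Computations

Here we prove Theorem 3.3. Expanding the volume element in powers of $\Lambda$ would introduce powers of $d$. Instead we integrate by parts, as in Stein's method, and control the errors by Lemma 3.9.

### A.1. Some Elementary Estimates

We may assume $\Lambda>0$. Let $b$ be the symmetric bilinear map with $b(x,x)=Q(x)$, and write $b_x=b(x,\cdot)$. Testing against unit vectors gives $|b(x,y)|\le\Lambda|x||y|$.

The chord from $(x,Q(x))$ to $(y,Q(y))$ differs from a tangent vector at the first point by $(0,Q(y-x))$. By Lemma 2.1(i), the graph has reach at least $1/(2\Lambda)$. So Lemma 3.9 applies with $\rho=2\Lambda\le1/2$. In particular, every $L$-Lipschitz function $\phi$ on the unit ball of $\mathbb R^d$ satisfies

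$$\|\phi-\mathbb E\phi\|_{L^4(\mu)}=O(L/\sqrt d).\tag{A.1}$$

Put $q=|Q|^2/2$ and $\psi=(1-|x|^2)/2-q$. In the coordinate $x\in\mathbb R^d$, the measure $\mu$ has density proportional to $e^\ell$ on $\{\psi\ge0\}$, where

$$\ell=\tfrac12\log\det(I+S),\qquad S=4b_x^*b_x.$$

This measure is even, so $\Sigma$ is block diagonal and odd functions have mean zero.

For a unit vector $u$, put $N_u=\sum_j|M_ju|^2$ and $W_u=u^TWu$. Summed over an orthonormal basis, these give $A$ and $B$. On the unit ball, $S$ and its first two derivatives have operator norm $O(\Lambda^2)$, and

$$\partial_u\ell=\tfrac12\operatorname{Tr}\big((I+S)^{-1}\partial_uS\big),$$

$$\partial_u^2\ell=\tfrac12\operatorname{Tr}\big((I+S)^{-1}\partial_u^2S\big)-\tfrac12\operatorname{Tr}\big(((I+S)^{-1}\partial_uS)^2\big).$$

It follows that

$$|\nabla\ell|+\|\nabla^2\ell\|=O(d\Lambda^2),\qquad\partial_u^2\ell=4N_u+O(d\Lambda^4),\qquad x\cdot\nabla\ell\ge0.\tag{A.2}$$

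Also, $q$ and its first two derivatives are $O(\Lambda^2)$, and $x\cdot\nabla q=4q$.

For a smooth vector field $X$ and an integer $j\ge0$, the divergence theorem applied to $\psi^{j+1}e^\ell X$ gives

$$\mathbb E[\psi^j\,x\cdot X]=\frac1{j+1}\mathbb E\big[\psi^{j+1}(\operatorname{div}X+X\cdot\nabla\ell)\big]-\mathbb E[\psi^jX\cdot\nabla q].\tag{A.3}$$

### A.2. The Means

Taking $X=x$ in (A.3) gives

$$(j+1)\,\mathbb E[\psi^j(1+2q)]=\mathbb E[\psi^{j+1}(d+2j+2+x\cdot\nabla\ell)].$$

Using this for $j=0,1,2,3$, we obtain

$$\mathbb E\psi=\frac{1+O(\Lambda^2)}{d+2},\qquad\mathbb E\psi^2=2\alpha(1+O(\Lambda^2)),\qquad\|\psi\|_{L^4}=O(1/d).\tag{A.4}$$

For a symmetric matrix $P$, taking $X=Px$ and $j=0,1$ then gives

$$\mathbb E[x^TPx]=\frac{\operatorname{Tr}P}{d+2}+O(\Lambda^2\|P\|),\qquad\mathbb E[\psi\,x^TPx]=\alpha\operatorname{Tr}P+O(\Lambda^2\|P\|/d).\tag{A.5}$$

The function $\partial_u^2q=4|b(x,u)|^2+2\langle Q(x),Q(u)\rangle$ is a quadratic form in $x$. It has norm $O(\Lambda^2)$ and trace $4N_u+2W_u$. Hence

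$$\mathbb E[\psi\,\partial_u^2q]=\alpha(4N_u+2W_u)+O(\Lambda^4/d).\tag{A.6}$$

Taking $X=\nabla q$ and $j=0$ gives $4\mathbb Eq=\mathbb E[\psi\Delta q]+O(\Lambda^4)$. Summing (A.6) over an orthonormal basis, we get

$$\mathbb E|Q|^2=\alpha(2A+B)+O(\Lambda^4).\tag{A.7}$$

Apply (A.5) to $P=\sum_j\xi_jM_j$ for every unit vector $\xi$, noting that $\|P\|\le\Lambda$. This shows that $\mathbb EQ$ is within $O(\Lambda^3)$ of the vector $(\operatorname{Tr}M_j)_j/(d+2)$. Thus $|\mathbb EQ|^2=B/(d+2)^2+O(\Lambda^4)$. Subtracting this from (A.7) proves (3.6).

### A.3. Upper Eigenvalues

Fix a unit vector $u$, and put $x_u=x\cdot u$ and $Z=\psi\,\partial_u\ell-\partial_uq$. With $X=gu$ and $j=0$, equation (A.3) reads

$$\mathbb E[x_ug]=\mathbb E[\psi\,\partial_ug]+\mathbb E[Zg].$$

Applying this with $g=x_u$ and then with $g=Z$ gives

$$\mathbb Ex_u^2=\mathbb E\psi+\mathbb E[\psi\,\partial_uZ]+\mathbb EZ^2.$$

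One more integration by parts gives $\mathbb E[\psi\,\partial_u\psi\,\partial_u\ell]=-\frac12\mathbb E[\psi^2(\partial_u^2\ell+(\partial_u\ell)^2)]$. Therefore

$$\mathbb Ex_u^2=\mathbb E\psi+\tfrac12\mathbb E[\psi^2\partial_u^2\ell]-\mathbb E[\psi\,\partial_u^2q]+\mathbb EZ^2-\tfrac12\mathbb E(\psi\,\partial_u\ell)^2.$$

The functions $\partial_u\ell$ and $\partial_uq$ are odd. By (A.1), their $L^4$ norms are $O(\sqrt d\,\Lambda^2)$ and $O(\Lambda^2/\sqrt d)$. So by (A.4), the last two terms are $O(\Lambda^4/d)$. The second term is $4\alpha N_u+O(\Lambda^4/d)$ by (A.2) and (A.4). Combining this with (A.6), we find

$$\mathbb Ex_u^2=\mathbb E\psi-2\alpha W_u+O(\Lambda^4/d).\tag{A.8}$$

Sum (A.8) over an orthonormal basis. Substitute the result and (A.7) into $2\mathbb E\psi=1-\mathbb E|x|^2-\mathbb E|Q|^2$. This gives

$$(d+2)\,\mathbb E\psi=1-\alpha(2A-B)+O(\Lambda^4).$$

Together with (A.8), this proves (3.4).

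### A.4. Lower Eigenvalues

Fix a unit vector $\xi$, and put $P=\sum_j\xi_jM_j$ and $g=x^TPx-\mathbb E[x^TPx]$. Then $\xi^T\Sigma_2\xi=\mathbb Eg^2$, and $\|g\|_{L^4}=O(\Lambda/\sqrt d)$ by (A.1). For an $L$-Lipschitz function $\phi$, Hölder's inequality with (A.1) and (A.4) gives

$$\mathbb E[g\phi]=O(\Lambda L/d),\qquad\mathbb E[g\psi\phi]=\mathbb E[g\psi]\,\mathbb E\phi+O(\Lambda L/d^2).\tag{A.9}$$

Take $X=gx$ and $j=0$ in (A.3). Using $|x|^2=1-2\psi-2q$ and $\mathbb Eg=0$, we obtain

$$\mathbb E[g\psi(d+2+x\cdot\nabla\ell)]=2\mathbb E[gq]-2\mathbb E[\psi\,x^TPx]=-2\alpha\operatorname{Tr}P+O(\Lambda^3/d).$$

The function $x\cdot\nabla\ell$ is nonnegative, and both its size and its Lipschitz constant are $O(d\Lambda^2)$. So (A.9) gives

$$\mathbb E[g\psi]=-\frac{2\alpha\operatorname{Tr}P}{d+2}+O(\Lambda^3/d^2).\tag{A.10}$$

In particular, $\mathbb E[g\psi]=O(\Lambda/d^2)$.

Finally, take $X=gPx$ and $j=0$ in (A.3):

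$$\mathbb Eg^2=\operatorname{Tr}P\;\mathbb E[g\psi]+2\mathbb E[\psi|Px|^2]+\mathbb E[g\psi\,Px\cdot\nabla\ell]-\mathbb E[g\,Px\cdot\nabla q].$$

The size and Lipschitz constant of $Px\cdot\nabla\ell$ are $O(d\Lambda^3)$, and those of $Px\cdot\nabla q$ are $O(\Lambda^3)$. By (A.9) and (A.10), the last two terms are $O(\Lambda^4/d)$. Evaluating the first two by (A.10) and (A.5), we get

$$\xi^T\Sigma_2\xi=2\alpha\left(\operatorname{Tr}(P^2)-\frac{(\operatorname{Tr}P)^2}{d+2}\right)+O(\Lambda^4/d).$$

This proves (3.5) and completes the proof of Theorem 3.3. ∎
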